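\documentclass[10pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\epsi}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}}

\begin{document}

\title{On Uniqueness in a Mean Field Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
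\maketitle

\begin{abstract}
\noindent We consider the optimal control of an aggregation-diffusion equation with quadratic control cost. We ask which even interaction potentials make the optimal control unique for every horizon and all linear running and terminal costs. Our class consists of Lipschitz potentials, with a mild condition at infinity, and of repulsive power laws up to the logarithm. In this class the nonnegativity of one explicit quadratic form is sufficient. It is also necessary when the Laplacian of the potential is a locally finite measure. For $C^{1,1}$ potentials on the torus, the same condition characterizes uniqueness for the optimality system with monotone couplings. We then evaluate the condition, with unit diffusion and strength $\chi>0$. For $-\chi\log|x|$ in $\Rr^d$, $d\ge2$, uniqueness for all data holds if and only if $\chi\le d+1$. For $-\chi|x|^b/b$ on the line, $0<b\le1$, it holds at every strength. For periodic Gaussians and nonconstant trigonometric polynomials it fails at every strength, however small.
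\end{abstract}

\section{Introduction}

Aggregation-diffusion equations describe large populations of animals, cells or robots that interact in pairs and are subject to noise. If a planner adds a velocity field to the dynamics, as in \cite{ACFK,CPV}, the density solves
\begin{equation}\label{eq:state}
\partial_t\rho=\div\big((\nabla W\star\rho)\rho+F\rho\big)+\Delta\rho\quad\text{in }\Omega\times(0,T),\qquad \rho(\cdot,0)=\rho_0 .
\end{equation}
Here $\Omega$ is $\Tt^d=\Rr^d/\mathbb Z^d$ or $\Rr^d$, and the potential $W$ is even. We write $\rho_t=\rho(\cdot,t)$. The planner minimizes
\begin{equation}\label{eq:cost}
J(\rho,F)=\int_0^T\!\!\int_\Omega\Big[\frac{|F|^2}{2}+U(x)\Big]\rho\,dx\,dt+\int_\Omega\phi_T\,\rho_T\,dx .
\end{equation}
The associated system, in which we let the coupling $U$ depend on the density, is
\begin{equation}\label{eq:system}
\begin{cases}
-\partial_t\phi+\frac12|\nabla\phi|^2+(\nabla W\star\rho)\cdot\nabla\phi-\nabla W\star(\rho\nabla\phi)-U(x,\rho)=\Delta\phi,\\[1mm]
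\partial_t\rho=\div\big((\nabla W\star\rho)\rho+\rho\nabla\phi\big)+\Delta\rho,\\[1mm]
\phi(\cdot,T)=\phi_T,\qquad\rho(\cdot,0)=\rho_0 .
\end{cases}
\end{equation}
Carrillo, Pimentel and Voskanyan \cite{CPV} proved existence of solutions for $W\in C^{1,1}(\Tt^d)$.\footnote{In \cite{CPV} the term $\nabla W\star(\rho\nabla\phi)$ carries a plus sign, which plays no role in their estimates. For even $W$ the first variation gives a minus sign; see \eqref{eq:verif} below and \cite{BCGL}.}

When $W=0$ the problem is convex, and it has one minimizer whatever the horizon and the costs. The interaction makes the constraint nonlinear. We ask: \emph{for which potentials does uniqueness for all data survive?}

The answer is given by a quadratic form on the space $\cZ=\{\sigma\in C_c^\infty(\Omega):\int\sigma=0\}$:
\begin{equation}\label{eq:Q}
Q_W(\sigma):=|(\nabla W\star\sigma)(0)|^2+2\int_\Omega(\nabla W\star\sigma)\cdot\big(\nabla\sigma+\sigma\nabla W\big)\,dx .
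\end{equation}
In this formula $\nabla W$ is the distributional gradient.

Our main examples are the repulsive power laws. On $\Rr^d$ we put
\[
W_0(x)=-\log|x|,\qquad W_b(x)=-\frac{|x|^b}{b}\quad(0<b\le1).
\]
On $\Tt^d$, and for $b\ge0$, $W_b$ is the function of mean zero with Fourier coefficients $|n|^{-d-b}$, $n\ne0$.

\begin{theorem}[Uniqueness of optimal controls]\label{thm:main}
Assume the following.
\begin{enumerate}
\item[\bf(A1)] Potential: $W=\chi W_b+\widetilde W$, where $\chi\ge0$, $0\le b<1$, and $\widetilde W$ is even and Lipschitz. If $\Omega=\Rr^d$, then $\nabla\widetilde W\star\sigma$ vanishes at infinity for every $\sigma\in\cZ$.
\item[\bf(A2)] Initial condition: $\rho_0\in L^2(\Omega)$ is a probability density with finite second moment.
\end{enumerate}
For every $T>0$ and all bounded continuous $U,\phi_T$, the cost $J$ has a minimizer among the admissible pairs of Definition \ref{def:adm}. Moreover:
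\begin{enumerate}
\item[(i)] If $Q_W\ge0$ on $\cZ$, the minimizer is always unique.
\item[(ii)] Suppose that $Q_W$ takes a negative value and that $\Delta W$ is a locally finite signed measure. Then there is $T_0=T_0(W,\rho_0)$ such that, for each $T\ge T_0$, some $U,\phi_T\in C_c^\infty(\Omega)$ give two minimizers with different densities.
\end{enumerate}
\end{theorem}

In the setting of \cite{CPV} the same form governs the system. By a solution of \eqref{eq:system} we mean a pair in which $\phi$ is $C^1$ in time and $C^2$ in space on $\Tt^d\times[0,T]$, and $\rho\in L^\infty(0,T;L^2(\Tt^d))$ is a distributional solution. A coupling is \emph{monotone} if $\int(U(x,\mu)-U(x,\mu'))(\mu-\mu')\,dx\ge0$ for all probability densities $\mu,\mu'\in L^2$.

\begin{theorem}[Uniqueness for the system]\label{thm:system}
Let $W\in C^{1,1}(\Tt^d)$ be even and let {\bf(A2)} hold. If $Q_W\ge0$, then \eqref{eq:system} has at most one solution for every $T$, every $\phi_T$, and every bounded, continuous, monotone $U:\Tt^d\times L^2(\Tt^d)\to\Rr$. Otherwise, for each large $T$, it has two solutions for some smooth $\phi_T$ and some smooth $U$ independent of $\rho$.
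\end{theorem}

Define the \emph{critical strength} of a potential satisfying {\bf(A1)} by
\[
\chi_*(W):=\sup\{\chi\ge0:\ Q_{\chi W}\ge0\text{ on }\cZ\}.
\]
We shall see that, for $\chi\geq0$, one has $Q_{\chi W}\ge0$ exactly when $\chi\le\chi_*(W)$. After a change of time scale, $1/\chi$ is the intensity of the noise.

\begin{theorem}[Critical strength in the whole space]\label{thm:space}
Let $\Omega=\Rr^d$.
\begin{enumerate}
\item[(a)] If $d=1$ and $0\le b\le1$, then $\chi_*(W_b)=\infty$.
\item[(b)] If $d\ge2$, then $\chi_*(W_0)=d+1$.
\item[(c)] If $d\ge2$ and $0<b\le1$, then $\chi_*(W_b)=0$.
\item[(d)] If $d\le2$ and $W\not\equiv0$ is even and Lipschitz, with $W,\nabla W\in L^1$, then $\chi_*(W)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Critical strength on the torus]\label{thm:torus}
Let $W$ be a nonconstant potential on $\Tt^d$ satisfying {\bf(A1)}, with Fourier coefficients $w_n$, $n\ne0$.
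\begin{enumerate}
\item[(a)] If $|w_n|\le Ce^{-c|n|\log|n|}$ for some $c>0$, then $\chi_*(W)=0$.
\item[(b)] If $w_n$ lies between two positive multiples of $e^{-c|n|}$ with $c>0$, or of $|n|^{-\gamma}$ with $\gamma>d$, then $\chi_*(W)>0$.
\item[(c)] If $W\in C^1$, then $\chi_*(W)<\infty$.
\item[(d)] If $d=1$ and $b\ge0$, then $\chi_*(W_b)=\infty$ if and only if $b\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} is an equivalence for each of the following potentials.
\begin{itemize}
\item For the planar Coulomb repulsion $-\chi\log|x|$, uniqueness for all data holds exactly when $\chi\le3$.
\item The Morse potential $C_Re^{-|x|/l_R}-C_Ae^{-|x|/l_A}$, with $l_R<l_A$ and $0\le C_Al_A^d<C_Rl_R^d$, has $\chi_*=0$ on the line and in the plane. Its periodization has $\chi_*>0$ in every dimension, by Theorem \ref{thm:torus}(b) with $\gamma=d+1$.
\item Periodic Gaussians and nonconstant even trigonometric polynomials have $\chi_*=0$. So the planner's problem may have no high temperature regime of uniqueness for all data even when all $w_n\ge0$, a case in which the uncontrolled equation has no phase transition \cite{CGPS}.
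\end{itemize}
The costs in Theorem \ref{thm:main}(ii) come from a fixed-point argument, and they may be large when the interaction is weak. We do not treat singularities stronger than the logarithm.
\end{remark}

The uniqueness theory for systems like \eqref{eq:system} starts with the monotonicity condition of Lasry and Lions \cite{LL}. Achdou and Lauri\`ere \cite{AL} gave sufficient conditions for mean field type control. Other sufficient conditions come from displacement monotonicity \cite{GMMZ}, possibly after a canonical transformation \cite{BM}. Examples of non-uniqueness with non-monotone costs can be found in \cite{BF,BC}. In Theorem \ref{thm:main} the costs are linear, so the loss of uniqueness is due to the interaction alone.

Two works are closest to ours. Backhoff, Conforti, Gentil and L\'eonard \cite{BCGL} study \eqref{eq:state} with a prescribed final density. They point out that the cost is not convex in general, so that uniqueness is unclear. We borrow from them the use of time reversal. De Vecchi and Rigoni \cite[Section 8.1]{DR} prove uniqueness for a class of McKean--Vlasov problems under convexity hypotheses on the energy, and the proof of Theorem \ref{thm:main}(i) is an argument of that type. To our knowledge, the criterion \eqref{eq:Q}, its necessity and the critical strengths are new, apart from the endpoint cases $b=0,1$ in one dimension. The case $b=1$ is elementary. The convexity behind $b=0$ comes from the identity $\int(H\mu)^2\mu=\frac13\int\mu^3$ for the Hilbert transform, which Guionnet \cite{Gui} used in the problem without noise.

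There are two main difficulties. The first is that a failure of convexity need not, by itself, produce two minimizers for costs that are linear and independent of time. We overcome it by combining time reversal with Brouwer's theorem, in the spirit of the fixed-point proofs of the convexity of Chebyshev sets \cite{Vla}. The second is to find the sign of $Q_W$. The part of $Q_W$ that is quadratic in $W$ has the kernel
\begin{equation}\label{eq:kernel}
K(x,y)=k(x)\cdot k(y)+k(x-y)\cdot\big(k(x)-k(y)\big),\qquad k=\nabla W .
\end{equation}
For power laws this is the three-point symmetrization of a Riesz kernel, whose pointwise positivity is known from the work of Melnikov \cite{Mel} and Prat \cite{Pra}. We need its sign as a quadratic form, which we study by means of dilations.

Section \ref{sec:setup} states four propositions on which the theorems rest. They are proved in Sections \ref{sec:sym}, \ref{sec:convex} and \ref{sec:power}. The last two sections contain the proofs of the theorems.

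\section{Set up and outline of the proof}\label{sec:setup}

Assumptions {\bf(A1)} and {\bf(A2)} are in force from now on. Let $G_t$ be the heat kernel, and let $\mathcal P_2$ be the space of probability measures with finite second moment, with the quadratic Wasserstein distance. The entropy and the Fisher information of a probability measure are
\[
\cH(\mu)=\int\mu\log\mu,\qquad I(\mu)=4\int|\nabla\sqrt\mu|^2 ,
\]
with the value $+\infty$ when they are not defined. Both are convex, and $\cH$ is strictly convex where it is finite.

\begin{definition}[Admissible pair]\label{def:adm}
A pair $(\rho,F)$ is admissible if $\rho$ is a narrowly continuous curve of probability measures starting at $\rho_0$,
\[
\int_0^T\Big(I(\rho_t)+\int|F|^2\rho_t\Big)dt<\infty,
\]
and \eqref{eq:state} holds in distributions. We call $\rho$ a \emph{trajectory}. Controls that agree $\rho$-a.e.\ are identified.
\end{definition}

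The bound on $I$ is the usual entropy estimate. It holds, for instance, whenever the drift is bounded. By \eqref{eq:force} below, it gives a meaning to the interaction term.

We use the following facts; see \cite[Theorem 8.3.1 and Chapter 10]{AGS}, and \cite{Erb} for the torus. A narrowly continuous curve starting in $\mathcal P_2$ is absolutely continuous, with metric speed $|\dot\rho|\in L^2(0,T)$, if and only if $\partial_t\rho+\div(\rho v)=0$ for some $v\in L^2(\rho\,dx\,dt)$. There is a unique such $v$ of least norm, and it satisfies $\|v_t\|_{L^2(\rho_t)}=|\dot\rho_t|$. The integral $\int|\dot\rho|^2dt$ is lower semicontinuous under narrow convergence at each time. Finally, if $\int_0^TI(\rho_t)\,dt<\infty$, then for any such $v$
\begin{equation}\label{eq:chain}
\cH(\rho_t)-\cH(\rho_0)=\int_0^t\!\!\int\nabla\rho\cdot v .
\end{equation}

The free energy is $\cE=\cH+\cW$, where
\[
\cW(\mu)=\lim_{\epsi\to0}\cW_\epsi(\mu),\qquad \cW_\epsi(\mu)=\frac12\iint(G_\epsi\star W)(x-y)\,d\mu(x)\,d\mu(y).
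\]
Half of its dissipation is
\[
D(\mu)=\frac12\int\big|2\nabla\sqrt\mu+\sqrt\mu\,\nabla W\star\mu\big|^2 ,
\]
with $D=+\infty$ where $I=+\infty$. Thus $D=\frac12I+V$, where
\[
V(\mu)=\frac12\int|\nabla W\star\mu|^2\mu+\int(\nabla W\star\mu)\cdot\nabla\mu .
\]
The first proposition expresses the cost through the action
\[
\cS(\rho)=\int_0^T\Big(\frac12|\dot\rho_t|^2+D(\rho_t)\Big)dt ,
\]
which is invariant under time reversal. The identity \eqref{eq:sym} is classical for gradient flows.

\begin{proposition}[Time-symmetric form of the cost]\label{prop:sym}
\leavevmode
\begin{enumerate}
\item[(a)] $V$ is narrowly continuous on the sublevel sets of $I$, and $D$ is narrowly lower semicontinuous.
\item[(b)] A curve starting at $\rho_0$ is a trajectory if and only if $\cS(\rho)<\infty$. In that case a unique control minimizes $\frac12\iint|F|^2\rho$, and the minimum is
\begin{equation}\label{eq:sym}
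\cA(\rho)=\cS(\rho)+\cE(\rho_T)-\cE(\rho_0).
\end{equation}
\item[(c)] The sublevel sets of $\cA$ are sequentially compact for narrow convergence at each time.
\item[(d)] Trajectories exist for every $T$. For $T=3$, every probability density in $C_c^\infty$ is the endpoint of a trajectory.
\end{enumerate}
\end{proposition}

The second proposition relates $Q_W$ to the convexity of $D$. We write
\begin{equation}\label{eq:split}
Q_{\chi W}=\chi^2K_W+2\chi B_W,\qquad B_W(\sigma)=\int(\nabla W\star\sigma)\cdot\nabla\sigma .
\end{equation}
If $\nabla W\in L^1_{loc}$, symmetrization gives $K_W(\sigma)=\iint K(x,y)\sigma(x)\sigma(y)$, with $K$ as in \eqref{eq:kernel}.

\begin{proposition}[Convexity of the dissipation]\label{prop:convex}
\leavevmode
\begin{enumerate}
\item[(a)] If $Q_W\ge0$, then $B_W\ge0$, and $D$ and $\cE$ are convex.
\item[(b)] If $Q_W$ takes a negative value and $\Delta W$ is a locally finite measure, there are probability densities $\mu^\pm\in C_c^\infty$ such that
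\begin{equation}\label{eq:nonconvex}
D\Big(\frac{\mu^++\mu^-}2\Big)>\frac{D(\mu^+)+D(\mu^-)}2 .
\end{equation}
\end{enumerate}
\end{proposition}

By (a) and \eqref{eq:split}, the set of $\chi\ge0$ with $Q_{\chi W}\ge0$ is a closed interval containing $0$, as announced. Theorems \ref{thm:main} and \ref{thm:system} will follow from Propositions \ref{prop:sym} and \ref{prop:convex}. For the power laws we need two inequalities.

\begin{proposition}[Riesz kernels on the line]\label{prop:line}
Let $0<s<1$ and $k(x)=\operatorname{sgn}(x)|x|^{-s}$. Then the kernel \eqref{eq:kernel}, with $K(x,x)=k(x)^2$, is continuous and positive semidefinite on $(\Rr\setminus\{0\})^2$. Moreover, $\iint K(x,y)\sigma(x)\sigma(y)\ge0$ for all $\sigma\in C_c^\infty(\Rr)$.
\end{proposition}

\begin{proposition}[Logarithmic kernel]\label{prop:log}
On $\Rr^d$, $d\ge2$, we have $K_{W_0}\ge-\frac2{d+1}B_{W_0}$ on $\cZ$, and the constant is optimal.
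\end{proposition}

\section{Time-symmetric form of the cost}\label{sec:sym}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
The proof has four steps.

\step1{An estimate on the force.}
For $0\le b<1$ there is $c>0$ such that $\nabla W_b=c\int_0^\infty t^{(d+b)/2-1}\nabla G_t\,dt$. This follows from scaling on $\Rr^d$ and from Fourier series on $\Tt^d$. The integral over $t>1$ is a bounded function, because $b<1$. Hence $W=W^s+W^r$, where $W^r$ is even and Lipschitz and
\[
W^s=c\chi\int_0^1t^{(d+b)/2-1}G_t\,dt\in L^1,\qquad\widehat{W^s}\ge0 .
\]
Let $p=3d/(3d-2)$ and $q=3d$. Convolution with $\nabla W^s$ maps $L^p$ to $L^q$. For $d\ge2$ this is the Hardy--Littlewood--Sobolev inequality, since $|\nabla W^s|\le C/|x|$. For $d=1$ we have $p=q=3$, and the Marcinkiewicz multiplier theorem applies.

Put $X=L^1\cap L^p$. We use H\"older's inequality, with $2/q+1/p=1$, and the Gagliardo--Nirenberg inequality $\|u\|_{2p}\le C\|u\|_{H^1}^{1/3}\|u\|_2^{2/3}$. For a probability density $\mu$ they give
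\begin{equation}\label{eq:force}
\int|\nabla W\star f|^2\mu\le C\|f\|_X^2\|\mu\|_X,\qquad\|\mu\|_X^3\le C\big(1+I(\mu)\big).
\end{equation}

If $I(\mu)<\infty$, Plancherel's formula gives $\int(\nabla W^s\star G_\epsi\star\mu)\cdot\nabla\mu\ge0$. By \eqref{eq:force} we may let $\epsi\to0$. The corresponding term with $W^r$ is bounded by $CI(\mu)^{1/2}$. Therefore
\begin{equation}\label{eq:coercive}
\tfrac14I-C\le D\le C(1+I).
\end{equation}

\step2{Continuity.}
Let $\mu_j\to\mu$ narrowly, with $I(\mu_j)$ bounded. By tightness, Rellich's theorem and interpolation, $\sqrt{\mu_j}\to\sqrt\mu$ weakly in $H^1$ and strongly in $L^2\cap L^{2p}$. Hence $\mu_j\to\mu$ in $X$, and $\sqrt{\mu_j}\,\nabla W\star\mu_j\to\sqrt\mu\,\nabla W\star\mu$ in $L^2$. It follows that $V(\mu_j)\to V(\mu)$ and $D(\mu)\le\liminf D(\mu_j)$. Together with \eqref{eq:coercive}, this proves (a).

The contribution of $W^s$ to $\cW_\epsi$ is nonnegative and increases as $\epsi\downarrow0$. The contribution of $W^r$ converges uniformly. So $\cW$ is well defined on $\mathcal P_2$, and $\cE$ is narrowly lower semicontinuous on sets of bounded second moment. Moreover $\cE(\rho_0)$ is finite by {\bf(A2)}, and
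\begin{equation}\label{eq:Elow}
\cE(\mu)\ge-C-C\int|x|\,d\mu .
\end{equation}

\step3{The identity \eqref{eq:sym}.}
Equation \eqref{eq:state} is the continuity equation with velocity
\[
v=-(\nabla\log\rho+\nabla W\star\rho+F).
\]
By \eqref{eq:force} and \eqref{eq:coercive}, trajectories are exactly the curves with $\cS<\infty$. The kernel $G_\epsi\star W$ has bounded first and second derivatives, so
\[
\cW_\epsi(\rho_T)-\cW_\epsi(\rho_0)=\int_0^T\!\!\int(\nabla W\star G_\epsi\star\rho)\cdot v\,\rho .
\]
We let $\epsi\to0$, using \eqref{eq:force} and dominated convergence. Expanding $|F|^2$ and using \eqref{eq:chain}, we obtain
\[
\frac12\iint|F|^2\rho=\frac12\iint|v|^2\rho+\int_0^TD(\rho_t)\,dt+\cE(\rho_T)-\cE(\rho_0).
\]
Minimizing over $v$ proves (b).

\step4{Compactness and connecting curves.}
By \eqref{eq:Elow}, $\cE(\rho_T)\ge-C-C\int_0^T|\dot\rho|\,dt$. So a bound on $\cA$ gives a bound on $\cS$. Curves with bounded $\cS$ are uniformly H\"older continuous in $\mathcal P_2$ and have bounded second moments. The Arzel\`a--Ascoli theorem, Step 2 and Fatou's lemma give (c).

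Along the heat flow $|\dot\rho|^2=I$, and the time integral of $I$ is the drop in entropy. So the heat flow from $\rho_0$ has finite action. To reach $\mu\in C_c^\infty$, follow it up to time $1$. Next follow $G_1\star\gamma_t$, where $\gamma$ is a Wasserstein geodesic from $\rho_0$ to $\mu$. This curve has bounded speed, and its Fisher information is at most $I(G_1)$. Finish with the reversed heat flow from $G_1\star\mu$ to $\mu$. This proves (d).
\end{proof}

\section{Convexity of the dissipation}\label{sec:convex}

For $\mu\in C_c^\infty$ and $\sigma\in\cZ$, the function $\theta\mapsto V(\mu+\theta\sigma)$ is a cubic polynomial. Its second derivative at $0$ is
\begin{equation}\label{eq:hessian}
\int|\nabla W\star\sigma|^2\mu+2\int(\nabla W\star\mu)\cdot(\nabla W\star\sigma)\,\sigma+2B_W(\sigma)=\int Q_W\big(\sigma(\cdot+z)\big)\mu(z)\,dz .
\end{equation}
On the torus, set $a_n=nw_n$ for $n\neq0$ and $a_0=0$. Inserting Fourier series in \eqref{eq:Q} gives
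\begin{equation}\label{eq:matrix}
\begin{gathered}
Q_W(\sigma)=4\pi^2\sum_{m,n\ne0}M_{mn}\overline{\hat\sigma_m}\hat\sigma_n,\\
M_{mn}=a_m\cdot a_n+a_{m-n}\cdot(a_m-a_n)+2|n|^2w_n\delta_{mn}.
\end{gathered}
\end{equation}
The matrix $M$ is real and symmetric, and $M_{-m,-n}=M_{mn}$. Hence $Q_W\ge0$ if and only if $M$ is positive semidefinite.

\begin{proof}[Proof of Proposition \ref{prop:convex}]
In the first two steps we assume $Q_W\ge0$.

\step1{Convexity of $D$.}
By \eqref{eq:hessian}, $V$ is convex on the probability densities in $C_c^\infty$. By cut-off and mollification, any $\mu$ with $I(\mu)<\infty$ is a narrow limit of such densities with bounded Fisher information. Proposition \ref{prop:sym}(a) shows that $V$ is convex on $\{I<\infty\}$. Hence $D=\frac12I+V$ is convex.

\step2{Convexity of $\cE$.}
We show that $B_W(\sigma)\ge0$ and $\int(W\star\sigma)\sigma\ge0$ for $\sigma\in\cZ$. By approximation, the second inequality implies that each $\cW_\epsi$ is convex, and then so is $\cE$.

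On the torus, \eqref{eq:matrix} gives
\[
Q_W\big(\cos(2\pi n\cdot x)\big)=4\pi^2|n|^2w_n(1+2w_{2n}).
\]
If $w_n<0$, then $w_{2^jn}\le-\frac12$ for all $j\ge1$, which is impossible for $W\in L^1$. So all $w_n\ge0$, and both inequalities follow.

On $\Rr^d$, apply \eqref{eq:hessian} to $\mu_R=R^{-d}\mu(\cdot/R)$, where $\mu\in C_c^\infty$ is an even probability density. The first term tends to $0$ as $R\to\infty$, because $\nabla W\star\sigma$ vanishes at infinity. So does the second, because $\nabla W\star\mu_R$ is odd and its gradient is $O(1/R)$. Hence $B_W\ge0$ on $\cZ$ and, by density, on Schwartz functions of mean zero.

Let $\sigma_t=G_t\star\sigma$ and $e(t)=\int(W\star\sigma_t)\sigma_t$. Then $e'=-2B_W(\sigma_t)\le0$. Writing $\sigma=\div\Sigma$ with $\Sigma\in C_c^\infty$, we have
\[
|e(t)|\le\|W^s\|_1\|\sigma_t\|_2^2+\|\nabla W^r\|_\infty\|\Sigma\|_1\|\sigma_t\|_1\longrightarrow0\qquad(t\to\infty).
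\]
Thus $e(0)\ge0$, and (a) is proved.

\step3{Failure of convexity.}
Suppose that $Q_W(\sigma)<0$. Choose a probability density $\mu\in C_c^\infty$ that is positive on the support of $\sigma$ and has almost all its mass near $0$. Then \eqref{eq:hessian} is negative. For small $\theta>0$, the probability densities $\nu^\pm=\mu\pm\theta\sigma$ satisfy
\begin{equation}\label{eq:Vnon}
V(\mu)>\tfrac12\big(V(\nu^+)+V(\nu^-)\big).
\end{equation}

It remains to neutralize the Fisher information, which we do by cutting the densities into separate bumps. Choose probability densities $\vartheta_N\in C_c^\infty((0,1)^d)$ with $\vartheta_N\to1$ in $L^3((0,1)^d)$. Partition $\Omega$ into cubes $C_j=x_j+[0,1/N)^d$, and define the linear map
\[
\Pi_N\nu=\sum_j\Big(\int_{C_j}\nu\Big)N^d\vartheta_N\big(N(x-x_j)\big).
\]
The bumps have disjoint supports, so $I(\Pi_N\nu)=N^2I(\vartheta_N)$ for every probability density $\nu$. Also $\Pi_N\nu\to\nu$ in $L^3$ for $\nu\in C_c^\infty$.

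For smooth densities, the second term of $V$ equals $-\int(\Delta W\star\nu)\nu$. Since $\Delta W$ is a locally finite measure, this formula and \eqref{eq:force} show that $V$ is $L^3$-continuous on smooth densities supported in a fixed compact set. So \eqref{eq:Vnon} persists after applying $\Pi_N$ with $N$ large. The three Fisher informations are then equal, and \eqref{eq:nonconvex} holds for $\mu^\pm=\Pi_N\nu^\pm$.
\end{proof}

\section{Two inequalities for power laws}\label{sec:power}

\begin{proof}[Proof of Proposition \ref{prop:line}]
We diagonalize the kernel by the Mellin transform.

\step1{Reduction to two multipliers.}
Let $t=\min(|x|,|y|)/\max(|x|,|y|)$. A direct computation gives $K(x,y)=|xy|^{-s}\kappa_\pm(t)$, where the sign is that of $xy$ and
\[
\kappa_+(t)=1-\frac{1-t^s}{(1-t)^s},\qquad\kappa_-(t)=\frac{1+t^s}{(1+t)^s}-1 .
\]
Both functions are continuous on $[0,1]$ and are $O(t^s)$ at $0$. Put $\sigma_\pm(u)=e^{(1-s)u}\sigma(\pm e^u)$. The quadratic form becomes a convolution form in $(\sigma_+,\sigma_-)$, with diagonal kernel $\kappa_+(e^{-|u|})$ and off-diagonal kernel $\kappa_-(e^{-|u|})$. Their Fourier transforms are $2\lambda_\pm$, where
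\[
\lambda_\pm(\tau)=\Re\int_0^1\kappa_\pm(t)\,t^{i\tau-1}dt .
\]
It suffices to prove $\lambda_+\ge\lambda_-\ge0$ for $\tau>0$. The statement for finitely many points then follows by approximating Dirac masses.

\step2{Computation of the multipliers.}
Let $\mathrm B$ be Euler's beta function. For $0<\Re z<s$,
\begin{align*}
\int_0^1\kappa_+(t)t^{z-1}dt&=\frac1z-\mathrm B(z,1-s)+\mathrm B(z+s,1-s),\\
\int_0^1\Big(\frac1{(1+t)^s}-1\Big)t^{z-1}dt+\int_0^1\frac{t^{s-z-1}}{(1+t)^s}\,dt&=\mathrm B(z,s-z)-\frac1z .
\end{align*}
Both identities extend analytically to $z=i\tau$. For this $z$, put $Z=\Gamma(-z)\Gamma(s+z)/\Gamma(s)$. The real part of the second identity is $\lambda_-=\Re Z$. The reflection formula gives
\[
\mathrm B(-z,1-s)=Z\,\frac{\sin\pi(s+z)}{\sin\pi s},\qquad\mathrm B(z+s,1-s)=-Z\,\frac{\sin\pi z}{\sin\pi s}.
\]
Since $\mathrm B(\pm z,1-s)$ have the same real part,
\[
\lambda_+=-\Re\Big(Z\,\frac{\sin(\pi z+\pi s/2)}{\sin(\pi s/2)}\Big)=\cot\frac{\pi s}2\,\sinh(\pi\tau)\Im Z-\cosh(\pi\tau)\Re Z .
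\]

\step3{Comparison of two angles.}
Let $f(x)=\arctan(\tau/x)$, which is decreasing and convex for $x>0$. We have $Z=\frac{i}{\tau\Gamma(s)}\overline{\Gamma(1+i\tau)}\,\Gamma(s+i\tau)$. Gauss's product for $\Gamma$ therefore gives $Z=i|Z|e^{-i\theta}$, where
\[
\theta=\sum_{n\ge0}\big[f(n+s)-f(n+1)\big]=f(s)+\sum_{n\ge1}\big[f(n+s)-f(n)\big]\in(0,\pi/2).
\]
Thus $\lambda_-=|Z|\sin\theta>0$, and $\lambda_+\ge\lambda_-$ is equivalent to
\[
\tan\theta\le\cot\frac{\pi s}2\,\tanh\frac{\pi\tau}2 .
\]
The right side is $\tan\Theta$, where $\Theta\in(0,\pi/2)$ is the argument of $\sin\frac\pi2(s+i\tau)$. Euler's product for the sine gives
\[
\Theta=f(s)+\sum_{n\ge1}\big[f(2n+s)-f(2n-s)\big].
\]
Subtracting, we find
\[
\Theta-\theta=\sum_{n\ge1}\big[f(2n-1)+f(2n)-f(2n-1+s)-f(2n-s)\big].
\]
Each term is nonnegative because $f$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
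We drop the subscript $W_0$. For $\sigma\in\cZ$, let $h=\log|\cdot|\star\sigma$ and $g=\Delta h$. Thus $g=2\pi\sigma$ if $d=2$, and $g=(d-2)|\cdot|^{-2}\star\sigma$ if $d\ge3$. At infinity, $h=O(|x|^{-1})$ and $g=O(|x|^{-3})$. We have
\[
K(\sigma)=|\nabla h(0)|^2+2\int\frac{x\cdot\nabla h}{|x|^2}\,\sigma,\qquad B(\sigma)=\int g\sigma\ge0 .
\]
Both forms are rotation invariant, so spherical harmonics of different degrees do not interact. We may therefore assume that the restriction of $\sigma$ to each sphere about $0$ is a spherical harmonic of one fixed degree $\ell$.

\step1{A formula for $K$.}
The dilations $\sigma_u(x)=e^{(d-1)u}\sigma(e^ux)$ preserve $B$. Hence
\[
c(u):=B(\sigma_u,\sigma)=e^u\int g(e^ux)\sigma(x)\,dx
\]
is an even, continuous, positive definite function. The decay of $g$ gives $|c(u)|\le Ce^{-|u|}$ and justifies the uses of Fubini's theorem below.

Put $\beta=\ell/(2\ell+d-2)$, with $\beta=0$ if $\ell=0$. We solve $\Delta h=g$ in degree $\ell$ by variation of constants. Since $h$ is regular at $0$ and decays at infinity, we get
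\begin{equation}\label{eq:green}
\frac{x\cdot\nabla h}{|x|^2}=(1-\beta)\int_0^1g(tx)\,t^{\ell+d-1}dt-\beta\int_1^\infty g(tx)\,t^{1-\ell}dt .
\end{equation}
Integrating against $\sigma$ gives
\begin{equation}\label{eq:Kc}
K(\sigma)=|\nabla h(0)|^2+2\int_0^\infty c(u)\Big[(1-\beta)e^{-(\ell+d-1)u}-\beta e^{-(\ell-1)u}\Big]du .
\end{equation}

\step2{The lower bound.}
By Bochner's theorem, $c(u)=\int\cos(\tau u)\,d\nu(\tau)$ for a positive measure $\nu$ of mass $B(\sigma)$. Hence, for $a>0$,
\[
\Lambda(a):=a\int_0^\infty c(u)e^{-au}du=\int\frac{a^2}{a^2+\tau^2}\,d\nu(\tau)
\]
is nondecreasing in $a$ and lies in $[0,B(\sigma)]$.

If $\ell=0$, then $K(\sigma)\ge0$ by \eqref{eq:Kc}.

If $\ell=1$, then $\beta=1/d$. Multiply \eqref{eq:green} by $|x|$ and let $x\to0$ along a ray. By homogeneity, the result reads
\[
\int_0^\infty g(tx)\,dt=-d\,\frac{x\cdot\nabla h(0)}{|x|^2}.
\]
Since $\nabla h(0)=-\int x|x|^{-2}\sigma$, we obtain $\int_\Rr c=d|\nabla h(0)|^2$. So the term with $-\beta$ in \eqref{eq:Kc} cancels $|\nabla h(0)|^2$, and again $K(\sigma)\ge0$.

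If $\ell\ge2$, then $\nabla h(0)=0$, and the monotonicity of $\Lambda$ gives
\[
\frac{K(\sigma)}2\ge\Big[\frac{1-\beta}{\ell+d-1}-\frac\beta{\ell-1}\Big]\Lambda(\ell-1)=-\frac{\Lambda(\ell-1)}{(\ell-1)(\ell+d-1)}\ge-\frac{B(\sigma)}{d+1}.
\]

\step3{Optimality.}
Take $\sigma=f(|x|)x_1x_2$, where $f\in C_c^\infty(0,\infty)$ is nonnegative and not zero. Then $\ell=2$, $c(0)>0$ and $c\ge0$. The last claim is clear for $d=2$. For $d\ge3$ it holds because, at fixed radii, $|x-y|^{-2}$ is a series in powers of $x\cdot y$ with positive coefficients, and each power is a positive semidefinite kernel on the sphere.

Now let $\sigma^R=R^{-1/2}\int_0^R\sigma_u\,du\in\cZ$. The corresponding function is
\[
c^R(u)=\frac1R\int_0^R\!\!\int_0^Rc(u+v-v')\,dv\,dv' .
\]
As $R\to\infty$, it converges boundedly to the constant $\int_\Rr c>0$. By \eqref{eq:Kc}, with $\beta=2/(d+2)$,
\[
\frac{K(\sigma^R)}{B(\sigma^R)}\longrightarrow2\Big[\frac{1-\beta}{d+1}-\beta\Big]=-\frac2{d+1}.\qedhere
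\]
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:system}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:sym}(b), the problem is to minimize
\[
\cA(\rho)+\iint U\rho+\int\phi_T\rho_T
\]
over trajectories, and each optimal trajectory determines its control. A minimizer exists by parts (c) and (d) of that proposition. We prove (i) in Step 1 and (ii) in the remaining steps.

\step1{Strict convexity.}
Assume $Q_W\ge0$. Let $\rho^1,\rho^2$ be trajectories with velocities $v^1,v^2$ of least norm. Their midpoint $\bar\rho$ solves the continuity equation with $\bar v=(\rho^1v^1+\rho^2v^2)/(2\bar\rho)$, and
\[
2|\bar v|^2\bar\rho\le|v^1|^2\rho^1+|v^2|^2\rho^2 .
\]
The same holds for other convex combinations. By \eqref{eq:sym} and Proposition \ref{prop:convex}(a), $\cA$ is convex.

If $2\cA(\bar\rho)=\cA(\rho^1)+\cA(\rho^2)$, then $v^i=\bar v$ holds $\rho^i$-a.e. The chain rule \eqref{eq:chain} gives
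\[
\cH(\rho^1_t)+\cH(\rho^2_t)-2\cH(\bar\rho_t)=\int_0^t\!\!\int\bar v\cdot\nabla(\rho^1+\rho^2-2\bar\rho)=0 .
\]
Hence $\rho^1=\rho^2$. So $\cA$ is strictly convex, which proves (i).

\step2{A fixed point.}
Under the hypotheses of (ii), take $\mu^\pm$ as in \eqref{eq:nonconvex} and let $\mu$ be their midpoint. Suppose that the conclusion fails. Then there are arbitrarily large $T$ for which the optimal trajectory is unique for all $U,\phi_T\in C_c^\infty$. Fix such a $T\ge6$ and an integer $n$.

Choose a sequence $u_i\in C_c^\infty$ that is dense in the unit ball of $C_0(\Omega)$. For $N\ge1$ and $(\alpha,\beta)\in\Rr^n\times\Rr^N$, let $\rho^{\alpha,\beta}$ be the optimal trajectory for
\[
U=\sum_{i\le n}\alpha_iu_i,\qquad\phi_T=\sum_{j\le N}\beta_ju_j .
\]
By compactness and uniqueness, $\rho_t^{\alpha,\beta}$ is narrowly continuous in $(\alpha,\beta)$ for each $t$. The right sides of the equations
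\[
\alpha_i=n\int u_i\,\big(\rho^{\alpha,\beta}_{T/2}-\mu\big),\qquad\beta_j=N\int u_j\,\big(\rho^{\alpha,\beta}_T-\rho_0\big)
\]
are thus continuous and bounded. By Brouwer's theorem the equations have a solution. Denote its running cost by $U^N$ and its trajectory by $\rho^N$. Note that $|\alpha_i|\le2n$, so $\|U^N\|_\infty\le2n^2$.

Call a trajectory $\eta$ a \emph{loop} if $\eta_T=\rho_0$. Loops exist, by Proposition \ref{prop:sym}(d) and time reversal, and they satisfy $\cA=\cS$. Comparing $\rho^N$ with any loop gives
\[
\cA(\rho^N)+\iint U^N\rho^N+N\sum_{j\le N}\Big(\int u_j(\rho^N_T-\rho_0)\Big)^2\le\cS(\eta)+\iint U^N\eta .
\]
We have $\cA\ge0$, so we can let $N\to\infty$ along a subsequence, by Proposition \ref{prop:sym}(c). The limit $\rho$ is a loop. If $U$ is the limit of $U^N$, then $\rho$ minimizes
\begin{equation}\label{eq:loop}
\int\Big(\frac12|\dot\eta_t|^2+D_U(\eta_t)\Big)dt,\qquad D_U(\eta_t):=D(\eta_t)+\int U\eta_t ,
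\end{equation}
among loops. Its state $\nu:=\rho_{T/2}$ at half time satisfies
\begin{equation}\label{eq:fixed}
\int U(\nu-\mu)=n\sum_{i\le n}\Big(\int u_i(\nu-\mu)\Big)^2 .
\end{equation}

\step3{The state at half time.}
Let $\lambda$ be the infimum of \eqref{eq:loop} over curves on $[0,T/2]$ that start at $\rho_0$ and have a free endpoint. Following such a curve and then its reversal gives a loop, so $\rho$ costs at most $2\lambda$. Each half of $\rho$ costs at least $\lambda$. Hence the first half costs exactly $\lambda$.

The lower semicontinuous function $t\mapsto D_U(\rho_t)$ attains its minimum over $[0,T/2]$ at some $t_0$. Stopping the curve at $t_0$ would strictly lower its cost, unless it is already constant on $[t_0,T/2]$. So $\nu=\rho_{t_0}$, and
\[
\tfrac T2\,D_U(\nu)\le\lambda .
\]
On the other hand, we can reach $\mu^+$ or $\mu^-$ at time $3$ and stay there. This gives $\lambda\le\frac T2D_U(\mu^\pm)+C_n$, with $C_n$ independent of $T$. We average these two bounds and use \eqref{eq:fixed}:
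\[
D(\nu)+n\sum_{i\le n}\Big(\int u_i(\nu-\mu)\Big)^2\le\frac{D(\mu^+)+D(\mu^-)}2+\frac{2C_n}T .
\]

\step4{Conclusion.}
For each $n$, choose $T\ge nC_n$ as in Step 2, and let $\nu_n$ be the resulting measure. Since $D\ge0$, we have $\int u_i(\nu_n-\mu)\to0$ for every $i$. As $\mu$ is a probability measure, $\nu_n\to\mu$ narrowly. Lower semicontinuity gives $D(\mu)\le\frac12(D(\mu^+)+D(\mu^-))$, which contradicts \eqref{eq:nonconvex}.
\end{proof}

\begin{remark}
The strict convexity in Step 1 survives if we add a convex functional of $\rho$ or prescribe $\rho_T$. So, under {\bf(A1)}, {\bf(A2)} and $Q_W\ge0$, the fluid-dynamic form of the mean field Schr\"odinger problem \cite{BCGL} has at most one optimal trajectory.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:system}]
Here {\bf(A1)} holds and $\Delta W\in L^\infty$.

\step1{Uniqueness when $Q_W\ge0$.}
Let $(\phi,\rho)$ be a solution. Its drift is bounded, so by linear theory $\rho\in C([0,T];L^2)$ and $(\rho,\nabla\phi)$ is admissible. Let $J^\rho$ be the cost \eqref{eq:cost} with the frozen running cost $U(x,\rho_t)$.

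Take any admissible $(\eta,F)$ and put $\sigma=\eta-\rho$. We test the equations for $\eta$ and $\rho$ with $\phi$, and use that $\nabla W$ is odd. This gives
\begin{equation}\label{eq:verif}
J^\rho(\eta,F)-J^\rho(\rho,\nabla\phi)=\frac12\iint|F-\nabla\phi|^2\eta-\iint\nabla\phi\cdot(\nabla W\star\sigma)\,\sigma .
\end{equation}
The choice $\eta=\rho$ shows that $\nabla\phi$ is the cheapest control for $\rho$.

Write $J^\rho(\eta)$ for the cost of a trajectory with its cheapest control. Given a trajectory $\rho'\ne\rho$, \eqref{eq:verif} yields
\[
J^\rho\big(\rho+\theta(\rho'-\rho)\big)\ge J^\rho(\rho)-C\theta^2,\qquad0\le\theta\le1 .
\]
The left side is strictly convex in $\theta$, so $J^\rho(\rho')>J^\rho(\rho)$.

If $(\phi',\rho')$ is a second solution with $\rho'\ne\rho$, we also have $J^{\rho'}(\rho)>J^{\rho'}(\rho')$. Adding the two inequalities gives
\[
\iint\big(U(x,\rho_t)-U(x,\rho_t')\big)(\rho-\rho')<0,
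\]
which contradicts monotonicity. So $\rho=\rho'$, and $\rho\nabla\phi=\rho\nabla\phi'$ because the cheapest control is unique. Now $\phi$ and $\phi'$ solve the same local viscous Hamilton--Jacobi equation. They agree by the maximum principle.

\step2{Minimizers solve the system.}
By Theorem \ref{thm:main}(ii), it remains to show that every optimal pair $(\rho,F)$ with smooth $U(x)$ and $\phi_T$ comes from a solution of \eqref{eq:system}. Put $E=\nabla W\star\rho$ and $g=\nabla W\star(\rho F)$. The curve $\rho$ is H\"older continuous in $\mathcal P_2$. Hence $E$ is Lipschitz in $x$ and H\"older in $t$. Also $g\in L^2(0,T;W^{1,\infty})$.

Let $\tilde F$ be bounded, and let $\eta$ solve the linear equation $\partial_t\eta=\div((E+\tilde F)\eta)+\Delta\eta$ with $\eta_0=\rho_0$. Then $\rho^\theta=(1-\theta)\rho+\theta\eta$ is a trajectory with control
\[
\frac{(1-\theta)\rho F+\theta\eta\tilde F}{\rho^\theta}-\theta\,\nabla W\star(\eta-\rho).
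\]
We compare it with $(\rho,F)$, use the convexity of $(w,r)\mapsto|w|^2/r$, and let $\theta\to0$. The result is
\begin{equation}\label{eq:linear}
J(\rho,F)+\iint g\rho\le J(\eta,\tilde F)+\iint g\eta .
\end{equation}

For H\"older continuous $h$, the problem
\[
-\partial_t\phi^h+\tfrac12|\nabla\phi^h|^2+E\cdot\nabla\phi^h-\Delta\phi^h=U+h,\qquad\phi^h(\cdot,T)=\phi_T,
\]
has a classical solution, because $\psi=e^{-\phi^h/2}$ solves a linear equation with H\"older coefficients. The maximum principle for $\psi$ and $\nabla\psi$ bounds $\|\phi^h\|_\infty+\|\nabla\phi^h\|_\infty$ in terms of $\|h\|_{L^1(0,T;W^{1,\infty})}$. Take $\tilde F=\nabla\phi^h$ in \eqref{eq:linear}, and test the equations for $\rho$ and $\eta$ with $\phi^h$. We obtain
\begin{equation}\label{eq:approx}
\frac12\iint|F-\nabla\phi^h|^2\rho\le2\|g-h\|_{L^1(0,T;L^\infty)} .
\end{equation}

Let $h$ run through mollifications of $g$. By \eqref{eq:approx}, $F$ is bounded $\rho$-a.e., so $g$ is bounded. Then $(\partial_t+\Delta)\phi^h$ is uniformly bounded, and $\nabla\phi^h$ is uniformly H\"older continuous. Using \eqref{eq:approx} again, we see that $F$ has a H\"older representative. Hence $g$ is H\"older continuous, and we may take $h=g$.

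It follows that $F=\nabla\phi^g$ holds $\rho$-a.e. The drift is bounded, so $\rho\in L^\infty(0,T;L^2)$. Thus $(\phi^g,\rho)$ solves \eqref{eq:system}.
\end{proof}

\section{Proof of Theorems \ref{thm:space} and \ref{thm:torus}}

\begin{proof}[Proof of Theorem \ref{thm:space}]
(a) Let $0<b<1$. Proposition \ref{prop:line} with $s=1-b$ gives $K_{W_b}\ge0$. The heat kernel representation in Section \ref{sec:sym} gives $B_{W_b}\ge0$. Hence $Q_{\chi W_b}\ge0$ for all $\chi\geq0$. The distribution $\nabla W_b$ depends continuously on $b\in[0,1]$, so the endpoint cases follow.

(b) By \eqref{eq:split}, this is Proposition \ref{prop:log}.

(c) Since $b>0$, the kernel \eqref{eq:kernel} is continuous on $(\Rr^d\setminus\{0\})^2$. Choose $x,y$ with $|x|=|y|=|x-y|=1$. Then $K(x,x)=K(y,y)=1$ and $K(x,y)=3/2$. So $K_{W_b}(\sigma)<0$ for a mollification $\sigma$ of $\delta_x-\delta_y$. For $\sigma_R=R^{-d}\sigma(\cdot/R)$ and any $\chi>0$,
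\[
Q_{\chi W_b}(\sigma_R)=\chi^2R^{2b-2}K_{W_b}(\sigma)+2\chi R^{b-2}B_{W_b}(\sigma),
\]
which is negative for large $R$.

(d) We absorb $\chi>0$ into $W$ and suppose that $Q_W\ge0$. Since $d\le2$, there are $\zeta_R\in C_c^\infty$ with $|\zeta_R|\le1$, $\zeta_R=1$ on $\{|x|\le R\}$ and $\|\nabla\zeta_R\|_2\to0$. Subtracting a distant translate, we may assume that $\zeta_R\in\cZ$.

The functions $\nabla W\star\zeta_R$ are uniformly bounded and tend to $0$ pointwise. Also $|B_W(\zeta_R)|\le\|W\|_1\|\nabla\zeta_R\|_2^2$. Hence $Q_W(\zeta_R)\to0$. By the Cauchy--Schwarz inequality for $Q_W$, every $\sigma\in\cZ$ satisfies
\[
0=\lim_{R\to\infty}Q_W(\zeta_R,\sigma)=\int\nabla W\cdot(\nabla W\star\sigma)=-\int\sigma\sum_i\partial_iW\star\partial_iW .
\]
So the continuous integrable function $\sum_i\partial_iW\star\partial_iW$ is constant, hence zero. Its value at the origin is $-\|\nabla W\|_2^2$. Thus $W\equiv0$, a contradiction.
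\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
(a) We absorb $\chi>0$ into $W$ and suppose that $Q_W\ge0$. We saw in Section \ref{sec:convex} that all $w_n\ge0$. Choose $e\in\mathbb Z^d\setminus\{0\}$ with $w_e>0$, and put $\omega_l=w_{le}$ for integers $l\ge1$. For $l,j\ge1$, \eqref{eq:matrix} gives
\begin{align*}
M_{le,le}&=|e|^2l^2\omega_l(\omega_l+2),\\
M_{(l+j)e,le}&=|e|^2\Big[l(l+j)\omega_l\omega_{l+j}+j\omega_j\big((l+j)\omega_{l+j}-l\omega_l\big)\Big].
\end{align*}
The $\omega_l$ are bounded, and the $2\times2$ principal minors of $M$ are nonnegative. Hence
\[
j\omega_j\,l\omega_l\le j\omega_j(l+j)\omega_{l+j}+Cl(l+j)\sqrt{\omega_l\omega_{l+j}} .
\]
One of the two terms on the right is at least half of the left side. So, if $\omega_j>0$, there is $c_j>0$ such that
\[
\omega_{l+j}\ge\frac{c_j\,\omega_l}{(l+j)^2}\qquad\text{for all }l\ge1 .
\]
The case $j=1$ shows that all $\omega_l$ are positive. Iterating for a general $j$ gives
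\[
\limsup_{l\to\infty}\frac{\log(1/\omega_l)}{l\log l}\le\frac2j .
\]
For large $j$ this contradicts the assumed decay.

(b) It suffices to show that $K_W\ge-CB_W$. Put $s_n=|n|\sqrt{w_n}\,|\hat\sigma_n|$, so that $B_W(\sigma)=4\pi^2\sum s_n^2$. The term $a_m\cdot a_n$ in \eqref{eq:matrix} contributes a square. Therefore
\[
K_W(\sigma)\ge-8\pi^2\sum_{m\ne n}R_{mn}s_ms_n,\qquad R_{mn}=\frac{|j|\,w_j\sqrt{w_n}}{|m|\sqrt{w_m}},\quad j=m-n .
\]
We check that $R$ is bounded on $\ell^2$. In the exponential case $R_{mn}\le C|j|e^{-c|j|/2}$, which is a summable convolution kernel.

In the polynomial case $R_{mn}\le C|j|^{1-\gamma}|n|^{-\gamma/2}|m|^{\gamma/2-1}$. If $|j|\le|n|/2$, then $|m|$ and $|n|$ are comparable, so $R_{mn}\le C|j|^{-\gamma}$. This is summable because $\gamma>d$. If $|j|>|n|/2$, then $|m|\le3|j|$, so $R_{mn}\le C|m|^{-\gamma/2}|n|^{-\gamma/2}$. This is a product of two $\ell^2$ sequences.

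(c) The kernel \eqref{eq:kernel} is continuous, and $k(0)=0$. Thus $K(0,0)=0$ and $K(x,0)=K(x,x)=|k(x)|^2$. Choose $x$ with $k(x)\ne0$. Along mollifications of $\delta_x-\delta_0$, the form $K_W$ tends to $-|k(x)|^2<0$. By \eqref{eq:split}, $\chi_*(W)<\infty$.

(d) Here $a_n=\operatorname{sgn}(n)|n|^{-b}$. For $0<b<1$, the matrix $a_ma_n+a_{m-n}(a_m-a_n)$ is the kernel of Proposition \ref{prop:line}, with $s=b$, restricted to the nonzero integers. So it is positive semidefinite. Taking entrywise limits gives the same for $b=0$ and $b=1$. Since $w_n>0$, \eqref{eq:matrix} shows that $Q_{\chi W_b}\ge0$ for all $\chi\geq0$. If $b>1$, then $W_b\in C^1(\Tt)$ and (c) applies.
\end{proof}

\end{document}
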